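# Lévy Flights Are Near-Optimal for Nonconvex Random Walk Learning on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random walk learning, a token carries a model through a network and updates it with local data. Liu, El Rouayheb and Dwyer observed that Metropolis–Hastings importance sampling can entrap the token, and proposed Lévy jumps as a remedy. For smooth nonconvex losses with heterogeneous smoothness constants, we determine what entrapment costs and which jumps are best, up to logarithmic factors. First, along any irreducible Markov chain, the optimal number of steps to find an $\epsilon$-stationary point is $\tilde\Theta(t_{\rm hit}+\tau_{\rm ent}\bar L\Delta/\epsilon^2)$. Here $\tau_{\rm ent}$ is an explicit spectral quantity, equal to $(\sum_{j\ge2}(1-\lambda_j)^{-2})^{1/2}$ for the importance sampling chain. Second, on every network, an explicit Lévy flight whose jump law decays as the $3/2$ power of distance rank needs nearly the least possible communication. The lower bound covers all adaptively routed tokens, as well as gossip.

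## I. Introduction

When training data are spread over a network with no server, one can learn by passing a single token from node to node. Node $v$ holds a loss $f_v$, and the objective is
$$f(x)=\frac1n\sum_{v\in V}f_v(x),\qquad x\in\mathbb R^d. \tag{1}$$
The route of the token is usually a Markov chain. Proposed transition matrices $P$ include the following.

1. The simple random walk, and its Metropolis–Hastings (MH) correction with uniform target [3].
2. The MH chain $P_{IS}$, which visits nodes in proportion to their smoothness constants [4], imitating centralized importance sampling [5].
3. MH with Lévy jumps (MHLJ), which occasionally moves the token several hops without an update [1], [2].

Liu, El Rouayheb and Dwyer [1] introduced the third design after finding that the second can hold the token at important nodes for long periods. Their analysis gives an upper bound, with a bias term, for one update rule. It leaves two basic questions. How fast can *any* learner be on a given $P$? And which jumps are best, compared with *any* way of routing the token? We answer both for smooth losses, without assuming convexity.

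### A. Previous Work

The guarantees in [1], [2] concern strongly convex losses. Nonconvex SGD under Markovian sampling was studied in [6]–[8], with rates involving the mixing time and a bound on the gradients or their dissimilarity. The closest result is Even's MC-SAG [8], which needs no such bound and takes $\tilde O(t_{\rm hit}L_{\max}\Delta/\epsilon^2)$ steps. The nonconvex lower bound in [8] has order $t_{\rm hit}\sqrt{L\Delta}/\epsilon$ and constrains only the smoothness $L$ of $f$.

With free access to the components, variance reduction takes $\tilde O(n+\sqrt nL\Delta/\epsilon^2)$ gradient evaluations [9]–[11]. Lower bounds in that model under individual smoothness appeared in 2026; see [12], [13]. Our hard instance uses the chain principle of [14]. It also uses the idea, which we recall from [12], of spreading a hidden direction over many components behind a smooth gate.

For lazy, transitive, reversible chains, our spectral quantity is comparable to the intersection time of two independent walks [15]. Rank-based links come from small-world routing, where the exponent is $1$ [16]. Inverse-square Lévy walks are known to be near-optimal for target search on the two-dimensional torus [17].

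### B. Contributions

We characterize the optimal learning rate for every irreducible transition matrix, reversible or not (Theorem 1). The algorithm has no error gap. It replaces the factor $t_{\rm hit}$ of [8] by $\tau_{\rm ent}\le t_{\rm hit}$, a gain of order $\sqrt n$ on expanders.

We then solve the design problem on every network (Theorem 2). For example, a Lévy flight on a two-dimensional torus with equal smoothness constants needs $\tilde O(n+\sqrt nL\Delta/\epsilon^2)$ hops in total. This is as few as on the complete graph.

Both lower bounds allow randomization, unlimited memory and arbitrary query points.

### C. Organization

Section II gives the model. Section III defines the entrapment time, and Section IV describes the flight and the update rule. Section V states the results. All proofs are in the Appendix.

## II. Problem Setting

### A. Network and Objective Function

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. Moving from $u$ to $v$ costs $\rho(u,v)$, where $\rho$ is any metric satisfying
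$$1\le\rho(u,v)\le \operatorname{dist}_G(u,v)\qquad(u\ne v).$$
The choice $\rho=\operatorname{dist}_G$ counts hops, and $\rho\equiv1$ counts stops. Convex combinations price both.

Each $\nabla f_v$ is $L_v$-Lipschitz with $L_v>0$, and $f(0)-\inf f\le\Delta$. The goal is a point $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$.

### B. Data Heterogeneity

Write $\bar L=\frac1n\sum_vL_v$, and let $\pi_v=L_v/(n\bar L)$ be the importance distribution. We assume $\pi_v\le1/2$ for all $v$. The constants are otherwise arbitrary, and the losses need not be similar. Set
$$K=\bar L\Delta/\epsilon^2,\qquad \Lambda=\ln(e/\pi_{\min}),\qquad \Gamma=\ln(eK/\pi_{\min}),$$
and assume $K\ge2$. The letters $c,C$, also with numerical subscripts, denote positive universal constants.

### C. Random Walk Learning

While the token is at $v$, the learner may query $(f_v(x),\nabla f_v(x))$ at any points. Its decisions are randomized functions of its whole history. It knows all parameters other than the losses. Its total number of queries may be arbitrarily large, but is bounded independently of $d$.

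A learner is *successful* if it reaches the goal with probability at least $2/3$ for every dimension, instance and starting node. We study two quantities.

- $\mathsf T(P)$ is the least number of steps that suffices when the route is a Markov chain with matrix $P$.
- $\mathsf C$ is the least travel budget that suffices when the learner chooses its route adaptively.

We also compare with *message-passing protocols*, such as gossip and multi-token methods. There, each node acts on its own history and a shared random seed. A message from $u$ to $v$ has arbitrary content and costs $\rho(u,v)$, and a designated node gives the output. The schedule of queries and messages may depend on the seed, but not on the losses.

## III. The Entrapment Time

Let $P$ be irreducible, with stationary distribution $\nu$. Define
$$(\mathcal Lg)(u)=\frac1{\pi_u}\sum_v\nu_uP(u,v)\,\big(g(u)-g(v)\big). \tag{2}$$
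This operator compares the flow out of a node with its importance. It is invertible on the space $L^2_0(\pi)$ of functions with $\pi$-mean zero.

**Definition 1.** Let $s_1,\dots,s_{n-1}$ be the singular values of $\mathcal L$ on $L^2_0(\pi)$. The *entrapment time* of $P$ is
$$\tau_{\rm ent}(P)=\Big(\sum_j s_j^{-2}\Big)^{1/2}.$$

For $P_{IS}$, the $s_j$ are the nonzero eigenvalues of $I-P_{IS}$.

Let $H(u,v)$ be the expected hitting time of $v$ from $u$, and let $t_{\rm hit}=\max H$. First-step analysis gives
$$(I-P)H(\cdot,v)=1-\mathbf 1_v/\nu_v. \tag{3}$$
Hence the kernel $\mathcal G$ of $\mathcal L^{-1}$ with respect to $\pi$ is $-H$, centered under $\pi$ in both variables. In particular,
$$\tau_{\rm ent}^2=\sum_{u,v}\pi_u\pi_v\,\mathcal G(u,v)^2\le t_{\rm hit}^2. \tag{4}$$

Consider the situation described in [1]: the graph is regular, and no two nodes with $L_v>L_{\min}$ are adjacent. The flow of $P_{IS}$ across every edge is then $L_{\min}/\bar L$ times that of the simple random walk. By (2),
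$$\tau_{\rm ent}(P_{IS})=\frac{\bar L}{L_{\min}}\,\tau_{\rm ent}(P_{\rm simple}).$$
Theorem 1 shows that no update rule can remove this loss, apart from logarithmic factors.

## IV. The Rank Lévy Flight Algorithm

### A. The Jumps

Let $\mathcal B(v,r)=\{u:\rho(u,v)<r\}$. Define the *isolation* of a node and the *dispersion* of the network by
$$w_v=\max\Big\{\frac r{\sqrt{\pi(\mathcal B(v,r))}}:\ r>0,\ \pi(\mathcal B(v,r))\le\tfrac34\Big\},\qquad \mathcal D=\Big(\sum_v\pi_vw_v^{2/3}\Big)^{3/2}.$$

For each $u$, list the nodes by increasing distance from $u$, breaking ties arbitrarily. In this order, give them consecutive subintervals of $(0,1]$ of lengths $\pi_v$. Let $y_u(s)$ be the node whose interval contains $s$. For $v\ne u$, put
$$q_u(v)=\int_0^{3/4}\mathbf 1\{y_u(s)=v\}\,\frac{ds}{2s^{3/2}},\qquad \kappa_{uv}=\frac{\pi_uq_u(v)}{w_u^{1/3}}+\frac{\pi_vq_v(u)}{w_v^{1/3}},$$
and set $q_u(u)=\kappa_{uu}=0$. The *rank Lévy flight* is the chain
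$$P_{RL}(u,v)=\kappa_{uv}\Big/\sum_{v'}\kappa_{uv'}.$$
It is reversible, with $\nu_u\propto\sum_v\kappa_{uv}$. Each jump follows a shortest path, with no updates on the way. When the $L_v$ are equal, $q_u$ gives the $k$-th nearest node a weight proportional to roughly $k^{-3/2}$.

### B. The Updates

The update rule works for any irreducible $P$. Write $\tau=\tau_{\rm ent}(P)$. Give each visit to a node $v$ an independent exponential *virtual duration* with mean $\pi_v/\nu_v$.

A *probe* starts at the beginning of a visit. It runs through $b+1$ consecutive intervals of virtual time, whose lengths are independent exponentials with mean $2\tau$. It then finishes the current visit. Its output is the vector
$$W_v=\frac{\text{virtual time spent at $v$ during the last interval}}{2\tau\pi_v}.$$
Let $\bar W$ and $\bar W'$ be the averages of two successive batches of $m$ probes. We estimate $\nabla f(x)-\nabla f(y)$ by
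$$\mathsf{Est}_m(x,y)=\frac1n\sum_v\big(\bar W_v+\bar W'_v-\bar W_v\bar W'_v\big)\big(\nabla f_v(x)-\nabla f_v(y)\big). \tag{5}$$
Only visited nodes contribute to this sum.

**Algorithm 1.** Let $J$ be the least positive integer with $2^J\ge48\sqrt JK$. Set $N=2^J$, $\gamma=1/(2\bar L\sqrt J)$ and $b=\lceil\log_2(6JN/\sqrt{\pi_{\min}})\rceil$.

1. Set $x^0=0$. Walk until every node has been visited, and compute $g^0=\nabla f(0)$.
2. For $t=1,\dots,N-1$, let $m_t$ be the largest power of two dividing $t$, and set
$$x^t=x^{t-1}-\gamma g^{t-1},\qquad g^t=g^{t-m_t}+\mathsf{Est}_{m_t}(x^t,x^{t-m_t}).$$
3. Return a uniformly random element of $x^0,\dots,x^{N-1}$.

Step 2 is a form of nested variance reduction [10].

**Remark 1 (Memory and information).** The token carries $O(J)$ vectors, and each visit uses at most two gradient evaluations. Node $v$ stores only $\bar W_v$ and an iteration index. It must know $\pi_v$ and $\nu_v$, and the token must know $\tau$ or an upper bound on it. Unlike MHLJ, the chain $P_{RL}$ is built in advance from the graph and the constants $L_v$.

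## V. Convergence Results

**Theorem 1 (The cost of a given walk).** For every irreducible $P$,
$$c\Big(t_{\rm hit}+\frac{\tau_{\rm ent}(P)\,K}{\Lambda}\Big)\ \le\ \mathsf T(P)\ \le\ C\Big(t_{\rm hit}\ln n+\tau_{\rm ent}(P)\,K\,\Gamma^{5/2}\Big).$$
Algorithm 1 attains the upper bound.

**Theorem 2 (Optimality of the rank Lévy flight).** For every network, travel cost and smoothness profile as in Section II,
$$c\Big(n+\frac{\mathcal DK}{\Lambda^{3/2}}\Big)\ \le\ \mathsf C\ \le\ C\big(n+\mathcal DK\,\Gamma^4\big).$$
Algorithm 1 on $P_{RL}$ attains the upper bound, with Step 1 carried out by a depth-first traversal followed by a move to a $\pi$-random node. The lower bound also holds for message-passing protocols.

For equal $L_v$ and $\rho=\operatorname{dist}_G$, the coefficients of $K$ have the following orders. The MHLJ parameters are held fixed.

| Network | MC-SAG on the simple walk ($t_{\rm hit}$) | Best learner on MH or MHLJ ($\tau_{\rm ent}$) | Best route ($\mathcal D$) |
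|---|---|---|---|
| Ring | $n^2$ | $n^2$ | $n$ |
| 2-d torus | $n\log n$ | $n$ | $\sqrt n$ |
| 3-d torus | $n$ | $n^{2/3}$ | $\sqrt n$ |
| Regular expander | $n$ | $\sqrt n$ | $\sqrt n$ |

The torus values of $\tau_{\rm ent}$ follow from the Fourier estimate $s_\xi\asymp(|\xi|/m)^2$ for bounded jumps, where $m$ is the side length.

**Remark 2 (The exponent $3/2$ is necessary).** On the 2-d torus, give a jump $z$ probability proportional to $|z|^{-2a}$ with $1<a<2$. This is rank exponent $a$. Then $s_\xi\asymp(|\xi|/m)^{2a-2}$, and the mean jump length is $\tilde\Theta(m^{\max(0,3-2a)})$. Its product with $\tau_{\rm ent}$ is $\tilde\Theta(n^{1/2+|a-3/2|})$, so every other exponent in this range loses a power of $n$.

**Remark 3 (The right importance weights).** For $\rho\equiv1$ we have $\mathcal D=(\sum_v\pi_v^{2/3})^{3/2}$. For independent sampling from $\nu$, (4) gives $\tau_{\rm ent}^2\le\sum_v\pi_v^2/\nu_v^2$. This bound equals $\mathcal D^2$ when $\nu_v\propto L_v^{2/3}$. The usual choice $\nu_v\propto L_v$ always gives $\tau_{\rm ent}=\sqrt{n-1}$, which can be much larger.

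The proofs face three difficulties.

1. Plain averages along a trajectory are too noisy. The error in the weights of (5) is the product $(1-\bar W_v)(1-\bar W'_v)$, as in doubly robust estimation [18]. Its variance therefore decays as $m^{-2}$.
2. The whole spectrum of the flight must be controlled, with no regularity assumption on the graph.
3. One hard instance must force the token to enter and leave many regions repeatedly.

The following lemmas address these in turn.

**Lemma 1.** From any starting node, a probe has expected virtual duration at most $2(b+7)\tau$. Its output is within total variation distance $2^{-b-1}\pi_{\min}^{-1/2}$ of a fixed law $\mathcal W$. For independent probes with law $\mathcal W$, the estimator (5) is unbiased and has variance at most $2\bar L^2\|x-y\|^2/m^2$.

**Lemma 2.** The chain $P_{RL}$ is irreducible. Its mean jump cost $\ell=\sum_{u,v}\nu_uP_{RL}(u,v)\rho(u,v)$ satisfies
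$$\ell\,\tau_{\rm ent}(P_{RL})\le C\Lambda^{3/2}\mathcal D.$$

For disjoint nonempty sets $A,B\subset V$, let $\operatorname{pass}(A,B)$ count the visits to $A$ after which the next visit to $A\cup B$ is in $B$.

**Lemma 3.** Let $(A_i,B_i)_{i\in I}$ be finitely many pairs of disjoint nonempty sets, let $p$ be a probability vector on $I$, and put
$$\chi=\max_v\sum_ip_i\Big(\frac{\mathbf 1_{A_i}(v)}{\pi(A_i)^2}+\frac{\mathbf 1_{B_i}(v)}{\pi(B_i)^2}\Big).$$
For every successful learner and starting distribution, there is a random instance on which, with probability at least $1/2$,
$$\sum_ip_i\operatorname{pass}(A_i,B_i)\ge c_1K/\sqrt\chi-1.$$

## References

[1] Z. Liu, S. El Rouayheb, M. Dwyer, "The entrapment problem in random walk decentralized learning," ISIT, 2024.

[2] Z. Liu, M. Dwyer, S. El Rouayheb, "Decentralized learning via random walk with jumps," arXiv:2604.12260.

[3] B. Johansson, M. Rabi, M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM J. Optim.*, 2010.

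[4] G. Ayache, S. El Rouayheb, "Private weighted random walk stochastic gradient descent," *IEEE JSAIT*, 2021.

[5] D. Needell, N. Srebro, R. Ward, "Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm," NeurIPS, 2014.

[6] T. Sun, Y. Sun, W. Yin, "On Markov chain gradient descent," NeurIPS, 2018.

[7] A. Beznosikov et al., "First order methods with Markovian noise: from acceleration to variational inequalities," arXiv:2305.15938.

[8] M. Even, "Stochastic gradient descent under Markovian sampling schemes," ICML, 2023.

[9] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[10] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[11] Z. Li, H. Bao, X. Zhang, P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," ICML, 2021.

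[12] "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," preprint, 2026 (cited from memory; no result of it is used).

[13] W. Wu et al., "Matching randomized bounds for finite-sum nonconvex-concave optimization," arXiv:2610.16991.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[15] Y. Peres, T. Sauerwald, P. Sousi, A. Stauffer, "Intersection and mixing times for reversible chains," arXiv:1412.8458.

[16] D. Liben-Nowell et al., "Geographic routing in social networks," *PNAS*, 2005.

[17] B. Guinard, A. Korman, "Intermittent inverse-square Lévy walks are optimal for finding targets of all sizes," *Sci. Adv.*, 2021.

[18] J. Robins, A. Rotnitzky, L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *JASA*, 1994.

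[19] E. Lieb, W. Thirring, "Bound for the kinetic energy of fermions which proves the stability of matter," *Phys. Rev. Lett.*, 1975.

[20] D. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

## Appendix

### A. Intermediate Lemmas

**Proof of Lemma 1.** In virtual time, the token is a continuous-time chain with generator $-\mathcal L$ and stationary law $\pi$. Its transition matrix over an exponential interval of mean $T$ is $R=(I+T\mathcal L)^{-1}$. We have
$$\langle g,\mathcal Lg\rangle_\pi=\tfrac12\sum_{u,v}\nu_uP(u,v)(g(u)-g(v))^2\ge0. \tag{6}$$
Thus $\|(I+T\mathcal L)g\|_\pi\ge\|T\mathcal Lg\|_\pi$, so $\|T\mathcal LR\|\le1$. On $L^2_0(\pi)$ we can write $R=(T\mathcal L)^{-1}(T\mathcal LR)$, so its Hilbert–Schmidt norm there is at most $\tau/T$. With $r(u,v)=R(u,v)/\pi_v$, this says
$$\sum_{u,v}\pi_u\pi_v(r(u,v)-1)^2\le\tau^2/T^2. \tag{7}$$

First take $T=\pi_v/(2\nu_v)$. The interval ends during the initial visit to $v$ with probability $2/3$. So (7) gives
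$$1/6\le R(v,v)-\pi_v\le\tau/T,$$
that is, $\pi_v/\nu_v\le12\tau$. A probe therefore lasts at most $2(b+1)\tau+12\tau$ in expectation.

Now take $T=2\tau$. Then $R$ has norm at most $1/2$ on $L_0^2(\pi)$, so
$$\|R^b(u,\cdot)-\pi\|_{TV}\le2^{-b-1}\pi_u^{-1/2}.$$
Let $\mathcal W$ be the law of $W$ when the last interval starts from $\pi$. The total variation claim follows.

Under $\mathcal W$ we have $\mathbb EW_v=1$. Splitting a double time integral according to which time comes first gives $\mathbb E[W_uW_v]=r(u,v)+r(v,u)$. The covariance is therefore
$$\Sigma_{uv}=1+(r(u,v)-1)+(r(v,u)-1).$$
Since $r-1$ has mean zero under $\pi\otimes\pi$, (7) yields $\sum_{u,v}\pi_u\pi_v\Sigma_{uv}^2\le2$.

The weights in (5) equal $1-(1-\bar W_v)(1-\bar W'_v)$. By independence, they have mean $1$ and covariances $\Sigma_{uv}^2/m^2$. The vectors $h_v=(\nabla f_v(x)-\nabla f_v(y))/n$ satisfy $\|h_v\|\le\pi_v\bar L\|x-y\|$. The variance of (5) is thus
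$$m^{-2}\sum_{u,v}\Sigma_{uv}^2\langle h_u,h_v\rangle\le2\bar L^2\|x-y\|^2/m^2.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $Z=\sum_{u,v}\kappa_{uv}$, so that $\nu_uP_{RL}(u,v)=\kappa_{uv}/Z$.

*Jump cost.* For $\pi_u<s\le3/4$, the open ball around $u$ of radius $\rho(u,y_u(s))$ has mass at most $s$. Hence $\rho(u,y_u(s))\le w_u\sqrt s$. Integrating gives $\sum_vq_u(v)\rho(u,v)\le w_u\Lambda/2$, so
$$\ell\le\Lambda\mathcal D^{2/3}/Z. \tag{8}$$

*Spectrum.* We prove an inequality of Lieb–Thirring type [19]. Here $\mathcal L$ is self-adjoint. Let $s_1\le s_2\le\cdots$ be its eigenvalues on $L_0^2(\pi)$, and let $\Phi:V\to\mathbb R^k$ collect the first $k$ orthonormal eigenfunctions. Put $U=\{u:\|\Phi(u)\|^2\ge2/3\}$. Then
$$\sum_{u\in U}\pi_u\|\Phi(u)\|^2\ge k-2/3\ge k/3.$$

Fix $u\in U$, and set $h=\|\Phi(u)\|$ and $\eta=\sqrt3/2$. The function $g=\langle\Phi(u),\Phi(\cdot)\rangle/h$ has mean $0$ and variance $1$, and $g(u)=h$. By Cantelli's inequality,
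$$\pi\{g\ge\eta h\}\le a:=\frac1{1+\eta^2h^2}\le\frac23.$$
The density defining $q_u$ is decreasing in $s$. Removing a set of length at most $a$ therefore leaves at least the integral over $(a,3/4]$:
$$q_u\{g<\eta h\}\ge a^{-1/2}-\sqrt{4/3}\ge\big(1-\sqrt{8/9}\big)a^{-1/2}\ge ch.$$
On the set $\{g<\eta h\}$ we have $\|\Phi(u)-\Phi(v)\|\ge(1-\eta)h$. Thus
$$\sum_vq_u(v)\|\Phi(u)-\Phi(v)\|^2\ge c\|\Phi(u)\|^3.$$
By (6) and Hölder's inequality,
$$Z\sum_{j\le k}s_j\ \ge\ c\sum_{u\in U}\pi_uw_u^{-1/3}\|\Phi(u)\|^3\ \ge\ c\,\frac{\big(\sum_{u\in U}\pi_u\|\Phi(u)\|^2\big)^{3/2}}{\big(\sum_u\pi_uw_u^{2/3}\big)^{1/2}}\ \ge\ \frac{c\,(k/3)^{3/2}}{\mathcal D^{1/3}}.$$
Hence $s_k\ge c\sqrt k/(Z\mathcal D^{1/3})$ for every $k$. In particular $s_1>0$, so the chain is irreducible. Summing over $k$ gives $\tau_{\rm ent}\le CZ\mathcal D^{1/3}\sqrt\Lambda$. Multiplying by (8) completes the proof. $\blacksquare$

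**Proof of Lemma 3.** Averaging over $v\sim\pi$ shows that $\chi\ge1$.

*Construction.* Write $x=(x_1,\dots,x_M)$ with blocks $x_j\in\mathbb R^D$. Independently for each $j$, draw a uniformly random orthonormal family $(e_{j,i})_{i\in I}$ in $\mathbb R^D$. Let $S_{j,i}=A_i$ for odd $j$, and $S_{j,i}=B_i$ for even $j$. Define
$$z_j=\sum_i\sqrt{p_i}\,e_{j,i},\qquad z_{j,v}=\sum_i\sqrt{p_i}\,\frac{\mathbf 1_{S_{j,i}}(v)}{\pi(S_{j,i})}\,e_{j,i}.$$
Then $\|z_j\|=1$, $\sum_v\pi_vz_{j,v}=z_j$ and $\|z_{j,v}\|\le\sqrt\chi$.

Fix a smooth, radially nonincreasing $\psi:\mathbb R^D\to[0,1]$, equal to $1$ for $\|y\|\le1/4$ and to $0$ for $\|y\|\ge1/3$. Fix also $\beta(y)=\vartheta(\|y\|)\,y/\|y\|$, where $\vartheta$ is smooth, $\vartheta(r)=r$ for $r\le2$, $0\le\vartheta'\le1$, and $\vartheta$ is constant for $r\ge3$. Then $\|\beta\|\le3$, and the Jacobian $\beta'$ has norm at most $1$. The first two derivatives of $\psi$ and $\beta$ are bounded independently of $D$.

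Put $\psi_0=1$, $\psi_j=\psi(x_j-z_j)$, and
$$F_v(x)=\tfrac12\|x\|^2-\sum_{j=1}^M\psi_{j-1}\big(3+\langle z_{j,v},\beta(x_j)\rangle\big),\qquad F=\sum_v\pi_vF_v. \tag{9}$$
Each summand involves at most two consecutive blocks, so $F_v$ is $C_0\sqrt\chi$-smooth. The function $F$ has the same form as $F_v$, with $z_j$ in place of $z_{j,v}$. Hence $F(0)-\inf F\le6M$.

*Stationary points.* Suppose $\|x_M-z_M\|>1/4$, and let $j$ be the first index with $\|x_j-z_j\|>1/4$. Then $\psi_{j-1}=1$, and
$$\nabla_jF=x_j-\beta'(x_j)^\top z_j+\lambda(x_j-z_j)$$
for some $\lambda\ge0$, with $\lambda=0$ if $\|x_j-z_j\|>1/3$. If $\|x_j\|\le2$, this equals $(1+\lambda)(x_j-z_j)$. If $\|x_j\|>2$, its norm is at least $1$. In both cases $\|\nabla F\|>1/4$.

*Scaling.* Take
$$f_v(x)=\frac{L_v\sigma^2}{C_0\sqrt\chi}F_v(x/\sigma),\qquad \sigma=\frac{4C_0\sqrt\chi\,\epsilon}{\bar L},\qquad M=\Big\lfloor\frac K{96C_0\sqrt\chi}\Big\rfloor,$$
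and let $c_1=1/(384C_0)$. If $M=0$, the lemma is trivial. Otherwise the instance is admissible. In the coordinates of (9), success requires $\|\hat x_M-z_M\|\le1/4$.

*Information.* Consider an idealized run that proceeds in stages $j=1,\dots,M$. In stage $j$, a query at $v$ is answered using only the first $j$ summands of (9). It reveals the vectors $e_{j,i}$ with $v\in S_{j,i}$. Once the revealed indices have $p$-mass above $3/4$, the whole $j$-th family is revealed and the stage is complete. After stage $M$, answers are exact.

Every idealized answer is a function of revealed vectors. So, given the history, the unrevealed vectors of each block are uniformly random in the orthogonal complement of its revealed vectors.

Call a query or output $x$ *lucky* if $\|x_j-z_j\|\le1/3$ for some uncompleted block $j$. Let $y$ and $z$ be the projections of $x_j$ and $z_j$ onto that complement. Then $\|z\|\ge1/2$. Thus $\|y-z\|\le1/3$ forces $y\ne0$ and $\cos^2\angle(y,z)\ge5/9$. The direction of $z$ is uniform, so by Markov's inequality this has probability at most $2/(D-|I|)$. For large $D$, a union bound shows that a lucky event occurs with probability at most $1/6$.

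Without a lucky event, the omitted summands vanish near every query, so the real and idealized runs agree. With probability at least $1/2$, the learner therefore completes all $M$ stages.

During an odd stage and the following even stage, the token visits $A_i$ and then $B_i$ for indices of total mass above $1/2$. Hence
$$\sum_ip_i\operatorname{pass}(A_i,B_i)\ge\tfrac12\lfloor M/2\rfloor\ge c_1K/\sqrt\chi-1.\qquad\blacksquare$$

### B. Formal Proof of Theorem 1

**Upper bound.** Algorithm 1 uses $2\sum_tm_t=JN$ probes. By Lemma 1, they can be coupled with independent samples from $\mathcal W$, except with probability $1/12$. We first analyze the algorithm with independent samples.

Let $\xi_s$ be the error of the estimator at iteration $s$, and let $\delta_t=\|x^{t+1}-x^t\|^2$, with $x^N=x^{N-1}-\gamma g^{N-1}$. The $\xi_s$ are martingale differences. The error $g^t-\nabla f(x^t)$ is the sum of those $\xi_s$ with $s\le t<s+m_s$. Lemma 1 and the Cauchy–Schwarz inequality give
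$$\sum_{t<N}\mathbb E\|g^t-\nabla f(x^t)\|^2=\sum_sm_s\mathbb E\|\xi_s\|^2\le2\bar L^2\sum_s\sum_{t=s-m_s}^{s-1}\mathbb E\delta_t\le2J\bar L^2\sum_{t<N}\mathbb E\delta_t.$$
The last step uses that intervals with the same $m_s$ are disjoint. Since $f$ is $\bar L$-smooth,
$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac{\bar L}2\Big)\delta_t+\frac\gamma2\|g^t-\nabla f(x^t)\|^2.$$
Our step size satisfies $\gamma J\bar L^2\le1/(2\gamma)-\bar L/2$. Summing over $t$ yields
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma N}\le\frac{\epsilon^2}{12}.$$
Including the coupling error, the output fails with probability at most $1/6$.

The expected virtual duration of all probes is at most
$$S=2JN(b+7)\tau\le C\tau K\Gamma^{5/2}. \tag{10}$$
To convert this into steps, let $\varphi=\sum_v\pi_vH(\cdot,v)$, so $0\le\varphi\le t_{\rm hit}$. By (3),
$$\varphi(v_t)+\sum_{s<t}\big(1-\pi_{v_s}/\nu_{v_s}\big)$$
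is a martingale along the route $(v_t)$. The ratio $\pi_{v_s}/\nu_{v_s}$ is the conditional mean duration of visit $s$. Optional stopping shows that the probes take at most $S+t_{\rm hit}$ steps in expectation.

Matthews' bound [20, Ch. 11] states that an irreducible chain has expected cover time at most $t_{\rm hit}(1+\ln n)$. This controls Step 1. Aborting at six times the total expected bound adds failure probability at most $1/6$.

**Lower bound.** Suppose a successful learner uses $\mathsf T$ steps.

*Step 1: the hitting time.* In dimension one, take $f_u(x)=L_ux^2/2$, and add $\pm2n\epsilon x$ to the loss of one node $v$, with a random sign. The instance is admissible because $K\ge2$. The two signs have disjoint sets of $\epsilon$-stationary points. So from every start, $v$ must be visited within $\mathsf T$ steps with probability at least $1/3$. This gives $t_{\rm hit}\le3\mathsf T$.

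*Step 2: capacities.* Define
$$\operatorname{cap}(A,B)=\sum_{u\in A}\nu_u\Pr{}_u(\text{the next visit to }A\cup B\text{ is in }B).$$
This is the long-run rate of passages from $A$ to $B$. From stationarity, the expected number of passages in $\mathsf T$ steps is at most $\mathsf T\operatorname{cap}(A,B)$.

Passages in the two directions alternate, so capacity is symmetric and is unchanged by time reversal. Every round trip between a node of $A$ and a node of $B$ contains a passage. Hence $\operatorname{cap}(A,B)\ge1/(2t_{\rm hit})\ge1/(6\mathsf T)$.

Taking expectations in Lemma 3 now gives, for every family of pairs,
$$\chi^{-1/2}\le X\max_i\operatorname{cap}(A_i,B_i),\qquad X:=\frac{8\mathsf T}{c_1K}. \tag{11}$$
It remains to show that $\tau_{\rm ent}\le CX\Lambda$.

*Step 3: level sets of $\mathcal G$.* Let $\varphi$ be a row or column of $\mathcal G$. If $\varphi\ge a$ on $A$ and $\varphi\le a'<a$ on $B$, we claim that
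$$\operatorname{cap}(A,B)\le1/(a-a'). \tag{12}$$
For the column $\varphi=\mathcal G(\cdot,v)$, we have $\nu_u(\varphi-P\varphi)(u)=\mathbf 1_{u=v}-\pi_u$. So $\sum_u\nu_u(\varphi-P\varphi)_+(u)\le1$.

We use Doob's upcrossing argument. Run the stationary chain, and let $\iota_s$ indicate that its latest visit to $A\cup B$ up to time $s$ was in $A$. The sum
$$\sum_{s<t}\iota_s\big(\varphi(v_s)-\varphi(v_{s+1})\big)$$
has expectation at most $t$. By telescoping, it is at least $(a-a')\operatorname{pass}(A,B)-2\|\varphi\|_\infty$. Letting $t\to\infty$ proves (12) for columns. The rows of $\mathcal G$ are the columns for the reversed chain, so (12) holds for rows too.

Let $\bar\varphi$ be a $\pi$-median of $\varphi$. Apply (11) and (12) to the single pair $\{\varphi\ge\bar\varphi+s\}$, $\{\varphi\le\bar\varphi\}$, and likewise to the lower tail. Each tail has mass at most $X/s$. In particular, $|\varphi-\bar\varphi|\le X/\pi_{\min}$. Since $\varphi$ has mean zero, integrating the tails gives
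$$|\bar\varphi|\le2X\Lambda,\qquad \|\mathcal G\|_\infty\le4X\Lambda/\pi_{\min}. \tag{13}$$

*Step 4: many level sets at once.* Fix $t\ge4X\Lambda$, and suppose $\mathcal R=\{(u,v):\mathcal G(u,v)\ge t\}$ has $\pi\otimes\pi$-mass $\mu>0$. Let
$$a_v=\pi\{u:(u,v)\in\mathcal R\},\qquad a'_u=\pi\{v:(u,v)\in\mathcal R\}.$$
After exchanging rows and columns if necessary, the pairs in $\mathcal R$ with $a_v\ge a'_u$ have mass at least $\mu/2$. Define
$$A_v=\{u:(u,v)\in\mathcal R,\ a_v\ge a'_u\},\qquad B_v=\{u:\mathcal G(u,v)\le t/2\},$$
keeping only those $v$ with $A_v\neq\emptyset$. By (13), $\pi(B_v)\ge1/2$. By (12), $\operatorname{cap}(A_v,B_v)\le2/t$.

Choose $p_v=\pi_v\pi(A_v)^2/(a_vY)$, where $Y$ is the normalizing constant. The Cauchy–Schwarz inequality gives
$$1\ge Y\ge\frac{\big(\sum_v\pi_v\pi(A_v)\big)^2}{\sum_v\pi_va_v}\ge\frac\mu4.$$
For each $u$ we have $\sum_{v:\,u\in A_v}\pi_v/a_v\le1$, because $a_v\ge a'_u$ in this sum. Hence $\chi\le1/Y+4\le20/\mu$, and (11) gives $\mu\le80X^2/t^2$.

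The same argument applies to $\{\mathcal G\le-t\}$. By (4) and (13),
$$\tau_{\rm ent}^2\le16X^2\Lambda^2+\int_{4X\Lambda}^{4X\Lambda/\pi_{\min}}2t\cdot\frac{160X^2}{t^2}\,dt\le336X^2\Lambda^2.$$
Together with Step 1, this proves the lower bound. $\blacksquare$

### C. Formal Proof of Theorem 2

**Upper bound.** The traversal and the move to a $\pi$-random node cost at most $3n$. After that, the virtual-time chain is stationary and incurs expected cost $\ell$ per unit of virtual time.

With $S$ as in (10), the probes last longer than $12S$ with probability at most $1/12$. The cost incurred by virtual time $12S$ exceeds $144\ell S$ with probability at most $1/12$. The output fails with probability at most $1/6$, as before. So a budget of $3n+144\ell S$ suffices. By Lemma 2, $\ell S\le C\mathcal DK\Gamma^4$.

**Lower bound.** Suppose a successful learner has budget $\mathsf C$.

*Step 1: the term $n$.* Use the instance from Step 1 of Appendix B, with the signed term at a uniformly random node other than the start. Until it finds that node, the learner behaves as if the term were absent. It therefore finds the node with probability at most $\mathsf C/(n-1)$. Success requires $\mathsf C\ge(n-1)/3$.

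*Step 2: a packing.* Let $r_v\in[1,n]$ attain the maximum defining $w_v$, and put $a_v=\pi(\mathcal B(v,r_v))$. By maximality,
$$\pi(\mathcal B(v,r_v/4))\ge a_v/16. \tag{14}$$
Set $\theta_v=r_v/a_v^2$, so that $w_v^{2/3}=\theta_v^{2/3}a_v$. The values $\theta_v$ lie in $[1,\pi_{\min}^{-3}]$, and so in at most $5\Lambda$ dyadic ranges. Some class $U=\{v:\theta\le\theta_v<2\theta\}$ therefore satisfies
$$\sum_{v\in U}\pi_vw_v^{2/3}\ge\mathcal D^{2/3}/(5\Lambda).$$

Repeatedly select a remaining node $i\in U$ with largest $r_i$, and delete $\mathcal B(i,r_i)$. Let $I$ be the set of selected nodes, and let $Y=\sum_{i\in I}a_i^2$. A node $u\in U$ deleted by $i$ has $r_u\le r_i$, and hence $a_u\le\sqrt2a_i$. It follows that $\sum_{v\in U}\pi_vw_v^{2/3}\le C\theta^{2/3}Y$. Thus
$$\theta Y^{3/2}\ge c\,\mathcal D/\Lambda^{3/2}. \tag{15}$$

The balls $\mathcal B(i,r_i/2)$, $i\in I$, are disjoint. Each is a proper subset of $V$. A shortest path from $i$ to the outside shows that it contains at least $r_i/2$ nodes. Hence $\theta Y\le\sum_ir_i\le2n$. Also, (14) gives $Y\le\sum_ia_i\le16$.

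*Step 3: travel.* Apply Lemma 3 with
$$A_i=\mathcal B(i,r_i/4),\qquad B_i=V\setminus\mathcal B(i,r_i/2),\qquad p_i=a_i^2/Y.$$
Since $\pi(B_i)\ge1/4$, (14) gives $\chi\le256/Y+16\le512/Y$.

The functions $\phi_i=(r_i/2-\rho(i,\cdot))_+$ are 1-Lipschitz and have disjoint supports. Therefore
$$\sum_i|\phi_i(u)-\phi_i(v)|\le2\rho(u,v). \tag{16}$$
Each passage from $A_i$ to $B_i$ changes $\phi_i$ by at least $r_i/4\ge\theta Yp_i/4$. On the event of Lemma 3, we obtain
$$\mathsf C\ge\frac{\theta Y}8\Big(c_1K\sqrt{Y/512}-1\Big)\ge\frac{c\,\mathcal DK}{\Lambda^{3/2}}-\frac n4.$$
Combining this with Step 1 proves the bound for tokens.

*Step 4: message-passing protocols.* Step 1 still applies, with the output node in place of the start, because at most $\mathsf C$ nodes send a message.

For the main term, use the instance of Step 3. In the idealized run, give each node its own stage and its own set of revealed vectors. A message reveals the sender's vectors to the receiver. The completion rule is applied after every query and message.

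Given the seed, the revealed index sets are deterministic, and each node's queries depend only on vectors revealed to it. The union bound in Lemma 3 applies unchanged. So with probability at least $1/2$, some node completes stage $M$.

Let $t_j$ be the first time any node completes stage $j$, with $t_0=0$. No vector of block $j$ is revealed by time $t_{j-1}$. For odd $j<M$, consider the interval $(t_{j-1},t_{j+1}]$.

- Suppose some $p_i\ge1/4$. Then no stage can be completed without index $i$. Completing stage $j+1$ requires a query at a node of $B_i$ that has completed stage $j$. So a chain of messages in this interval leads from $A_i$ to $B_i$.
- Suppose all $p_i<1/4$. Chains of messages in this interval lead from sets $A_i$ of total $p$-mass above $3/4$ to the node that first completes stage $j$. That node lies in $B_i$ for all but at most one $i$.

In either case, chains lead from $A_i$ to $B_i$ for indices of mass at least $1/4$. By (16), the messages in the interval cost at least $\theta Y/32$. There are $\lfloor M/2\rfloor$ disjoint such intervals, so (15) gives the bound as in Step 3. $\blacksquare$
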